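\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{An Elementary Proof that Mechanism Shifts\\ in Linear Causal Representations Are Identifiable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a fixed linear mixture of latent variables whose linear structural causal model may change from one environment to another. Chen, Bello, Locatello, Aragam and Ravikumar proved that two environments suffice to identify the latent nodes whose mechanisms have changed, even if the two causal graphs are unrelated. The analytic part of their proof is a citation of the uniqueness theorem for independent component analysis (ICA). We give a short proof of their theorem, under the same hypotheses, that includes this part. The analysis comes down to one observation: a bound on characteristic functions that holds near the origin by Taylor expansion extends to larger and larger intervals by the triangle inequality. The proof uses no logarithms, differential equations, analytic continuation or optimal transport, and it requires no densities and no moments beyond the second. We also show that identifiability of shifts implies uniqueness of ICA for the admissible noise laws, so every proof of the theorem has to account for this step.
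\end{abstract}

\section{Introduction}

Causal representation learning seeks the hidden variables behind a dataset, together with the causal relations among them. When the data come from several environments, a more modest question is often enough: which hidden variables are generated differently in one environment than in another?

In the linear version of the problem one observes $X=GZ$. The latent vector solves $BZ=\epsilon$, where $\epsilon$ has independent coordinates and the $i$-th row of $B$ describes the mechanism of $Z_i$. The environments share $G$ and the law of $\epsilon$, but each has its own $B$. Chen et al.~\cite[Theorem 2]{chen} showed that the observed distributions determine which rows of $B$ change, although in general they determine neither $B$ nor $G$.

Their proof has two parts. The first quotes the uniqueness theorem for ICA \cite{eriksson} to recover the coordinates of $\epsilon$ up to order and sign. The second sorts these coordinates and compares rows. The second part is linear algebra, so the difficulty lies in the first, which classically goes through functional equations and Marcinkiewicz's theorem.

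We replace the first part by a direct argument. Two candidate noise vectors differ by an orthogonal matrix $Q$. Once the entries $\pm1$ are removed, the matrices $Q$ and $Q^\top$ express each remaining coordinate of either vector through the coordinates of the other, with coefficients of modulus at most some $c<1$. Closeness to the Gaussian characteristic function on $[-r,r]$ then implies the same closeness on $[-r/c,r/c]$, and hence everywhere. So all remaining coordinates are Gaussian, which the hypotheses forbid.

\paragraph{Contributions.}
The theorem and the sort-and-compare rule are due to \cite{chen}. Our subject is the proof.
\begin{enumerate}
\item \textbf{Identifiability:} We prove the full theorem from linear algebra and the first properties of characteristic functions. No result from \cite{chen}, no ICA theorem and no characterization of the Gaussian law is assumed (Section~\ref{sec:constructive}).
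\item \textbf{Converse:} We show that any failure of ICA uniqueness produces two indistinguishable models with different numbers of shifted nodes (Section~\ref{sec:converse}). The proof of the theorem does not use this result.
\end{enumerate}

\section{Related Work}

\paragraph{Causal representation learning.}
Squires et al.~\cite{squires} recover a linear latent model from one perfect intervention per node. Jin and Syrgkanis~\cite{jin} allow more general environments. Both aim at the entire latent graph, and both need the number of environments to grow with the number of nodes. The theorem considered here asks only for the shifted nodes and needs two environments.

\paragraph{Direct estimation of mechanism shifts.}
For observed causal variables, shifts can be located without learning each graph. See \cite{wang} for linear models and \cite{iscan} for nonlinear additive noise models. Chen et al.~\cite{chen} treated latent variables. We keep three of their ideas: ordering the noises by a test function, cancelling the common mixing matrix, and excluding a sign change by the positivity of the diagonal of $B$. Proposition~\ref{prop:rows} condenses their Propositions 1 and 2, Lemmas 1 and 2, and Theorem 3 into one paragraph of proof.

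\paragraph{Independent component analysis.}
The statement of Proposition~\ref{prop:rigid} is classical. Comon~\cite{comon} derived it from the Darmois--Skitovich theorem, and more general results appear in \cite{klr,eriksson,courtade}. Forr\'e~\cite{forre} gives a complete modern account of the classical route. Theis~\cite{theis} found a considerably shorter proof, based on the Hessian of the logarithm of a density or characteristic function. More recently, Laplante et al.~\cite{laplante} and Jha et al.~\cite{jha} identified the sources through their Wasserstein distance to the Gaussian. The proof in \cite{laplante} needs only second moments.

These routes give complete proofs of the shift theorem when combined with the row comparison of \cite{chen}, and Table~\ref{tab} lists what each requires. Unlike the Hessian proof, ours has no equation to derive or solve, and zeros of characteristic functions play no role in it. Unlike the Wasserstein proof, it uses only a non-strict inequality, so there is no equality case to analyze.

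\begin{table}[ht]
\centering
\caption{Ingredients of the analytic step, beyond linear algebra and the first properties of characteristic functions. The classical route also covers infinite variance, which the shift model excludes.}
\label{tab}
\medskip
\begin{tabularx}{\textwidth}{lX}
\toprule
Route & Ingredients\\
\midrule
Classical \cite{klr,eriksson,forre} & Local logarithms, finite differences, Fr\'echet's functional equation, Marcinkiewicz's theorem\\
Hessian \cite{theis} & Mixed second derivatives, a differential equation, a treatment of possible zeros of the function under the logarithm\\
Wasserstein \cite{laplante} & A coupling inequality and its equality case, through existence and uniqueness of optimal transport maps\\
This paper & The triangle inequality and induction\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Characterizations of the Gaussian law.}
The rescaling idea is old. It goes back to P\'olya's characterization of the Gaussian as the only standardized law that is reproduced by a nontrivial normalized sum of independent copies \cite{polya}; see \cite[Chapter 3]{bryc}. Similar iterations are familiar in the two-variable Kac--Bernstein theorem. Lancaster~\cite{lancaster} treated independence under linear transformations through cumulants, for which moments of all orders must be assumed or established. Comparing a difference of characteristic functions with $t^2$ is the idea behind the Fourier metric of Gabetta, Toscani and Wennberg~\cite{gtw}. Our inequality~\eqref{eq:step} is a local form of the standard convolution estimate for that metric; see Toscani and Villani~\cite{tv} for its uses in probability.

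We claim no novelty for these devices. The simplification comes from applying the estimate to all coordinates of both noise vectors at once, through $Q$ and $Q^\top$. We are not aware of an earlier proof of ICA uniqueness or of the shift theorem in this form.

\section{Problem Setting}
\label{sec:setting}

We use the model of \cite{chen}. A \emph{source vector} is a random vector whose coordinates are independent, with mean zero and variance one. We write $M_i$ for the $i$-th row of a matrix $M$, $e_i$ for the $i$-th standard basis vector, and $[d]=\{1,\dots,d\}$.

In environment $k\in[K]$ the observation is $X^{(k)}=GZ^{(k)}$, where $G\in\R^{p\times d}$ has full column rank and
\[
Z^{(k)}=A^{(k)}Z^{(k)}+(\Omega^{(k)})^{1/2}\epsilon^{(k)}.
\]
Here $\epsilon^{(k)}$ is a source vector and $\Omega^{(k)}$ is diagonal with positive diagonal entries. The parents of node $i$ are the nodes $j$ with $A^{(k)}_{ij}\ne0$. The resulting graph is acyclic, so $A^{(k)}_{ii}=0$. No relation between the graphs of different environments is assumed. Setting $B^{(k)}=(\Omega^{(k)})^{-1/2}(I-A^{(k)})$ gives
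\begin{equation}\label{eq:model}
X^{(k)}=G(B^{(k)})^{-1}\epsilon^{(k)},\qquad B^{(k)}_{ii}=(\Omega^{(k)}_{ii})^{-1/2}>0.
\end{equation}
The dimension $d$, all the matrices and the noise laws are unknown.

\begin{assumption}[Noise]\label{ass:noise}
\leavevmode
\begin{enumerate}
\item The law of $\epsilon^{(k)}$ does not depend on $k$.
\item No two coordinates of $\epsilon^{(k)}$ are both Gaussian.
\item If $i\ne j$, then $\epsilon^{(k)}_i$ has the law of neither $\epsilon^{(k)}_j$ nor $-\epsilon^{(k)}_j$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Test Function]\label{ass:psi}
A real-valued functional $\psi$ of the law of a random variable is given. It takes the same value at $\epsilon_i^{(k)}$ and $-\epsilon_i^{(k)}$, and different values at noise coordinates with different laws.
\end{assumption}

Latent nodes have no intrinsic numbering. As in \cite{chen}, we number them so that
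\[
\psi(\epsilon^{(k)}_1)<\dots<\psi(\epsilon^{(k)}_d).
\]
By the two assumptions, this numbering exists and is the same for every $k$.

\begin{definition}[Shifted Nodes]
The \emph{mechanism} of node $i$ in environment $k$ is the conditional law of $Z_i^{(k)}$ given its parents, as specified by the structural equation. That is, it sends $z$ to the law of $A_i^{(k)}z+(\Omega_{ii}^{(k)})^{1/2}\epsilon_i^{(k)}$. We write $S^{(k,k')}$ for the set of nodes whose mechanisms in environments $k$ and $k'$ differ.
\end{definition}

\begin{remark}
The mechanism has mean $A_i^{(k)}z$ and variance $\Omega_{ii}^{(k)}$, and the noise law is shared. Two mechanisms of node $i$ therefore agree exactly when their pairs $(A_i,\Omega_{ii})$ agree, which is also the criterion used in \cite{chen}. This pair determines $B_i$, and conversely $\Omega_{ii}=B_{ii}^{-2}$ and $A_i=e_i^\top-B_i/B_{ii}$. Hence
\begin{equation}\label{eq:shift}
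S^{(k,k')}=\{i: B_i^{(k)}\ne B_i^{(k')}\}.
\end{equation}
\end{remark}

\section{Identifying the Shifted Mechanisms}

The following is the main theorem of \cite{chen}, with the meaning of identifiability written out.

\begin{theorem}[Identifiability]\label{thm:main}
Let $K\ge2$, and let Assumptions~\ref{ass:noise} and~\ref{ass:psi} hold. Then $\psi$ and the laws of $X^{(1)},\dots,X^{(K)}$ determine $S^{(k,k')}$ for all $k\ne k'$.
\end{theorem}

Like the original proof, ours gives an explicit rule for finding these sets.

\subsection{Constructive identifiability}
\label{sec:constructive}

We first reduce to a square mixing matrix. Since $\Cov(Z^{(1)})$ is positive definite, $\Cov(X^{(1)})$ has the same column space as $G$. The observed laws thus determine this space and its dimension $d$. Expressing every $X^{(k)}$ in one fixed basis of it, we may assume that $p=d$ and that $G$ is invertible.

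The only analytic step is the next statement. A \emph{signed permutation matrix} has exactly one nonzero entry in each row and column, equal to $\pm1$.

\begin{proposition}\label{prop:rigid}
Let $Q\in\R^{d\times d}$, and suppose that both $\epsilon$ and $Y=Q\epsilon$ are source vectors. If at most one coordinate of $\epsilon$ is Gaussian, then $Q$ is a signed permutation matrix.
\end{proposition}

Call $W\in\R^{d\times d}$ an \emph{unmixing matrix} for environment $k$ if $WX^{(k)}$ is a source vector. Call it \emph{sorted} if the $\psi$-values of the coordinates of $WX^{(k)}$ are increasing. Both properties depend only on $\psi$ and the law of $X^{(k)}$. A sorted unmixing matrix exists, because $B^{(k)}G^{-1}$ is one.

\begin{proposition}\label{prop:rows}
Under Assumptions~\ref{ass:noise} and~\ref{ass:psi}, let $W^{(k)}$ and $W^{(k')}$ be any sorted unmixing matrices for environments $k$ and $k'$. Then $i\notin S^{(k,k')}$ if and only if $W_i^{(k)}=\pm W_i^{(k')}$.
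\end{proposition}

Both propositions are proved in full in Appendix~\ref{app:proofs}. They give the following procedure.
\begin{itemize}
\item Express all observations in one basis of the column space of $\Cov(X^{(1)})$.
\item For each $k$, choose any sorted unmixing matrix $W^{(k)}$.
\item For each pair $k\ne k'$, return the indices $i$ for which $W_i^{(k)}$ equals neither $W_i^{(k')}$ nor $-W_i^{(k')}$.
\end{itemize}
The procedure uses only $\psi$ and the observed laws. By Proposition~\ref{prop:rows}, it returns $S^{(k,k')}$ whatever choices are made. This proves Theorem~\ref{thm:main}.

\subsection{A converse}
\label{sec:converse}

Since Theorem~\ref{thm:main} asks only for a set of indices, one might hope that it is weaker than ICA uniqueness. The next result shows that it is not.

\begin{proposition}\label{prop:converse}
Let $\epsilon$ and $Y=Q\epsilon$ be source vectors in $\R^d$, and let $j\in[d]$. There are two models of the form~\eqref{eq:model}, with $K=2$ and the same observed laws, such that the first has noise $\epsilon$ and shifted set $\{j\}$, while the second has noise $Y$ and shifted set $\{i:Q_{ij}\ne0\}$.
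\end{proposition}

Suppose that both $\epsilon$ and $Y$ satisfy the assumptions. Identifiability of even the \emph{number} of shifted nodes then forces every column of the orthogonal matrix $Q$ to have a single nonzero entry. Any proof of Theorem~\ref{thm:main} therefore also proves Proposition~\ref{prop:rigid} for these noises. This is why we count the ICA step when comparing proofs.

\section{Concluding Remarks}

Identifiability of latent mechanism shifts follows from one inequality for characteristic functions and a comparison of rows. The argument is short because it uses the finite variances already present in the model. They make the change of sources orthogonal, and they make each characteristic function agree with the Gaussian one to second order at the origin. It would be interesting to know whether a version of the inequality for approximately independent coordinates gives useful finite-sample guarantees.

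\appendix

\section{Limitations}

Theorem~\ref{thm:main} concerns population distributions, as it does in \cite{chen}, and we propose no new estimator. Our proof of Proposition~\ref{prop:rigid} relies on finite variances. These are part of the model, so the theorem loses nothing, but the proof does not replace the classical ICA theory for sources of infinite variance.

\section{Discussion of the Test Function}

The test function serves only to align the environments. As noted in \cite[Appendix C]{chen}, one can match distributions instead, and our proof covers this variant. Choose any unmixing matrix $W^{(1)}$. By Proposition~\ref{prop:rigid}, the nodes can be numbered so that $W_i^{(1)}X^{(1)}=\pm\epsilon_i^{(1)}$. For $k\ge2$, choose any unmixing matrix and order its rows so that $W_i^{(k)}X^{(k)}$ has the law of $W_i^{(1)}X^{(1)}$ up to sign, for every $i$. By Proposition~\ref{prop:rigid} and Assumption~\ref{ass:noise}, exactly one order does this, and it makes the matrix $Q$ in Appendix~\ref{app:rows} diagonal. The rest of that proof is unchanged. Thus Assumption~\ref{ass:noise} alone identifies all the shifted sets up to one common relabeling.

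\section{Detailed Proofs}
\label{app:proofs}

Write $\varphi_U(t)=\mathbb{E}\,e^{\mathrm{i}tU}$, and let $\gamma(t)=e^{-t^2/2}$ be the characteristic function of the standard Gaussian. We use three textbook facts \cite[Section 3.3]{durrett}:
\begin{itemize}
\item The characteristic function of a sum of independent variables is the product of their characteristic functions.
\item A characteristic function determines the law.
\item If $U$ has mean zero and variance one, then $\varphi_U(t)=1-t^2/2+o(t^2)$ as $t\to0$.
\end{itemize}
We also use the inequality $|\prod_j z_j-\prod_j w_j|\le\sum_j|z_j-w_j|$ for complex numbers of modulus at most one. It follows from the triangle inequality by changing one factor at a time.

\subsection{Proof of Proposition~\ref{prop:rigid}}

\begin{proof}
Since $QQ^\top=\Cov(Y)=I$, the matrix $Q$ is orthogonal. An entry $\pm1$ is therefore the only nonzero entry in its row and in its column. Delete all such rows and columns, along with the corresponding coordinates of $Y$ and $\epsilon$. We must show that nothing remains.

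Suppose that something remains, and keep the same notation for it. Then $Q$ is still orthogonal, $Y=Q\epsilon$ and $\epsilon=Q^\top Y$, and now $c=\max_{i,j}|Q_{ij}|$ lies in $(0,1)$. In particular, $Q$ has at least two columns. Every coordinate $U$ of either vector can be written as
\[
U=\sum_j a_jV_j,\qquad \sum_j a_j^2=1,\qquad |a_j|\le c,
\]
where the $V_j$ are the independent coordinates of the other vector.

Fix $\eta>0$. Each of the finitely many coordinates satisfies $\varphi_U(t)-\gamma(t)=o(t^2)$, so there is an $r>0$ such that
\begin{equation}\label{eq:bound}
|\varphi_U(t)-\gamma(t)|\le\eta t^2\quad\text{for all $|t|\le r$ and all coordinates $U$ of $\epsilon$ and $Y$.}
\end{equation}
If $|t|\le r/c$, then $|a_jt|\le r$ for every $j$. Applying \eqref{eq:bound} to the $V_j$ gives
\begin{equation}\label{eq:step}
|\varphi_U(t)-\gamma(t)|
=\Big|\prod_j\varphi_{V_j}(a_jt)-\prod_j\gamma(a_jt)\Big|
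\le\sum_j\eta\,a_j^2t^2=\eta t^2.
\end{equation}
Thus \eqref{eq:bound} holds with $r/c$ in place of $r$. By induction it holds with $r/c^n$ for every $n$, and hence for all real $t$. Since $\eta$ was arbitrary, $\varphi_U=\gamma$ for every $U$. So $\epsilon$ has at least two Gaussian coordinates, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rows}}
\label{app:rows}

\begin{proof}
By \eqref{eq:model}, the source vector $W^{(k)}X^{(k)}$ equals $Q\epsilon^{(k)}$ with $Q=W^{(k)}G(B^{(k)})^{-1}$. By Proposition~\ref{prop:rigid}, $Q$ is a signed permutation matrix. The functional $\psi$ ignores signs and is strictly increasing along both $\epsilon^{(k)}$ and $Q\epsilon^{(k)}$, so $Q$ is diagonal. Hence $W_i^{(k)}G=\pm B_i^{(k)}$, and likewise for $k'$. It follows that
\[
W_i^{(k)}=\pm W_i^{(k')}
\iff B_i^{(k)}=\pm B_i^{(k')}
\iff B_i^{(k)}=B_i^{(k')}
\iff i\notin S^{(k,k')}.
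\]
The first equivalence holds because $G$ is invertible, the second because both rows have a positive $i$-th entry, and the third is \eqref{eq:shift}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:converse}}

\begin{proof}
Every upper or lower triangular matrix $B$ with positive diagonal has the form $\Omega^{-1/2}(I-A)$ for an acyclic graph: take $\Omega_{ii}=B_{ii}^{-2}$ and $A=I-\Omega^{1/2}B$. As before, $Q$ is orthogonal. Put $q=Qe_j$ and take the Cholesky factorization $I+qq^\top=LL^\top$, with $L$ lower triangular and of positive diagonal. Define two models by
\[
\begin{array}{lcccc}
 & \text{noise} & G & B^{(1)} & B^{(2)}\\[2pt]
\text{first model:} & \epsilon & I & I & I+e_je_j^\top\\[2pt]
\text{second model:} & Y & Q^\top L^{-\top} & L^{-\top} & L
\end{array}
\]
In the second model,
\[
X^{(1)}=Q^\top Y=\epsilon,\qquad
X^{(2)}=Q^\top(I+qq^\top)^{-1}Q\epsilon=(I+e_je_j^\top)^{-1}\epsilon,
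\]
and these are also the observations of the first model. By \eqref{eq:shift}, the first model has shifted set $\{j\}$. In the second,
\[
B^{(2)}-B^{(1)}=(LL^\top-I)L^{-\top}=q\,(L^{-1}q)^\top.
\]
Since $L^{-1}q\ne0$, the $i$-th row of this matrix is nonzero exactly when $q_i=Q_{ij}\ne0$.
\end{proof}

\end{document}
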